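# Sharp Latent Dimension for Root Anti-Concentration via Jet Counting and Gradient Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the full-dimensional density hypothesis in the root anti-concentration theorem of Wang, Miao, Hu, and Liu can be relaxed. Suppose that $N$ random coefficients are a smooth function of $k$ latent variables, and let $k_0$ be the least integer with $\binom{2k_0}{k_0}\ge N$, so that $k_0\sim\frac12\log_2N$. If $k<k_0$, then every such model has an infinite interval-hitting constant for some degree-one feature curve with projective Lipschitz constant one. If $k\ge k_0+7$, then almost every polynomial perturbation of a smooth model with uniform latent variables anti-concentrates the roots of all projectively Lipschitz curves. Moreover, for every symmetric convex body $K$, a single trigonometric polynomial map in $k_0+7$ variables reproduces the coefficient-body formula of $K$ within a factor $1\pm\varepsilon$, for all feature curves and all density caps. The least latent dimension is therefore $\frac12\log_2N+\frac14\log_2\log_2N+O(1)$.

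## 1 Introduction

### 1.1 Problem setting and the latent-dimension question

Dispersion arguments for online parameter tuning need a bound on the probability that a random transition equation has a root in a short interval (Balcan et al., 2018, 2020). A basic model is

$$\langle a,F(x)\rangle=0,\tag{1}$$

where $a\in\mathbb R^N$ is random and the feature curve $F$ is determined by the problem instance. The instance may be chosen with knowledge of the noise law, so one law should work for all curves.

Answering a question of Balcan, Pegden, and Sharma (2026), Wang et al. (2026, Theorem 2.2) computed the worst interval-hitting constant over laws with density ratio at most $A$ to the uniform law on a symmetric convex body $K$. It equals $A\Lambda_K(F;\Theta)$, where $\Lambda_K$ is an incidence speed. For the cube, this speed is within universal factors of the projective Lipschitz constant $L_{\mathrm P}$ (their Corollary 2.3).

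These laws are absolutely continuous, so generating one by a smooth map takes at least $N$ latent variables. Yet the expanded coefficient laws in their two applications are generally singular. In their Theorem 5.2, one random offset controls the roots of a special family of polynomials. This leaves a gap between one variable for a special family and $N$ variables for all curves:

> *How many latent variables must a smooth coefficient model have in order to anti-concentrate the roots of every feature curve, and how many are needed to keep the full-dimensional constant?*

### 1.2 Answer to the question

Both numbers are within seven of

$$k_0(N)=\min\Big\{k\ge1:\binom{2k}{k}\ge N\Big\}=\tfrac12\log_2N+\tfrac14\log_2\log_2N+O(1).$$

Theorem 2.1 shows that every smooth model with $k<k_0(N)$ fails on a curve $F(x)=u+xv$, whatever the law of the latent variables. A single scalar therefore fails already for three coefficients.

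The main work is the converse. For $k\ge k_0(N)+7$, Corollary 3.5 shows that a generic polynomial perturbation repairs any smooth model. Theorem 4.2 then constructs a trigonometric polynomial map $\Phi:\mathbb T^k\to K$ with

$$(1-\varepsilon)A\Lambda_K(F;\Theta)\le C_{\Phi,A}(F;\Theta)\le(1+\varepsilon)A\Lambda_K(F;\Theta),$$

where the density cap $A$ is now imposed on the latent variables. For $N=10^6$, nineteen variables reproduce the constants of the full cube to any prescribed relative accuracy, while eleven cannot keep them finite.

### 1.3 Consequences for dispersion

Corollary 4.4 transfers the dispersion bound for full-dimensional noise to these singular laws, with the same leading constant up to $1+\varepsilon$. Below $k_0(N)$, it gives independent threshold utilities that are not $\beta$-dispersed for any $\beta>0$.

### 1.4 Related work

**Singular coefficient laws.** Balcan et al. (2020) treat monic polynomials whose coefficients are nondegenerate affine images of bounded-density variables. Wang et al. (2026, Theorem 3.2) characterize finite hitting constants for arbitrary laws of monic polynomials. Both results fix the feature curve. The capped-density step in our Lemma 4.1 comes from Wang et al.

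**Projections and Fourier decay.** Peres and Rams (2016) and Shmerkin and Suomala (2018) construct random fractal measures whose projections to lines all have densities. In the latter work these densities are Hölder continuous and the dimension can be close to one. The obstruction studied here thus comes from smoothness.

For smooth manifolds, uniform Fourier decay of order greater than one implies bounded marginal densities. The study of such decay in generic families goes back to Arnold (1973). Denson (2026) studies the codimensions that allow optimal decay, and Cao et al. (2025) determine the decay of quadratic manifolds. A quadratic map has at most $\binom{k+2}{2}$ linearly independent coordinates, so that route requires $k\ge\sqrt{2N}-2$. We know of no earlier smooth construction with $k=O(\log N)$. Our lower bound is a flatness argument of the classical Knapp type; see Fraser (2026) for related obstructions.

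**Singularity exponents.** Aizenbud and Avni (2016) connect bounded pushforward densities with rational singularities. De Fernex, Ein, and Mustață (2004) bound the colength of an ideal in terms of its log canonical threshold by passing to leading monomials, and we borrow that reduction. Their volume count has order $e^k$ at threshold one. Reaching $4^k/\sqrt k$ requires the lattice count in Lemma 3.1.

We also use the stability theorem of Demailly and Kollár (2001), the fourth-moment method (Berger, 1997), and the distance approach to least singular values (Rudelson and Vershynin, 2008). The zero count in Appendix B.2 is in the style of Yomdin (1983). Corollary 3.5 is a prevalence statement in the sense of Hunt et al. (1992).

## 2 Setup and the jet obstruction

Throughout, $N\ge2$. A *feature curve* is a nonvanishing $C^1$ map $F:\Theta\to\mathbb R^N$ on an interval. Put $G=F/\|F\|$ and $L_{\mathrm P}(F;\Theta)=\sup_\Theta\|G'\|$. For a law $\mu$ on $\mathbb R^N$, define

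$$c_\mu(F;\Theta)=\sup_I\frac{\mathbb P_{a\sim\mu}(\exists x\in I:\langle a,F(x)\rangle=0)}{|I|},$$

where $I\subseteq\Theta$ ranges over nondegenerate compact intervals. Call $\mu$ *universal* if $c_\mu\le CL_{\mathrm P}$ for all feature curves, with a single finite $C$.

A *smooth $k$-latent law* is the law of $\Phi(Z)$, where $\Phi$ is a $C^\infty$ map from an open subset of $\mathbb R^k$ to $\mathbb R^N$ and $Z$ is any random point of that subset. Some regularity of $\Phi$ is essential, since a continuous space-filling curve can generate the uniform law on a cube from one scalar.

For an origin-symmetric convex body $K\subset\mathbb R^N$, a unit vector $u$, and $v\perp u$, put

$$\lambda_K(u,v)=\frac1{\operatorname{vol}K}\int_{K\cap u^\perp}|\langle a,v\rangle|\,d\mathcal H^{N-1}(a).$$

On orthonormal pairs this function is continuous and positive, and it is unchanged by dilating $K$. The incidence speed of Wang et al. is $\Lambda_K(F;\Theta)=\sup_{\Theta^\circ}\lambda_K(G,G')$.

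**Theorem 2.1 (Jet obstruction).** *Let $\mu$ be a smooth $k$-latent law with $k<k_0(N)$. There are orthonormal $u,v$ such that $F(x)=u+xv$ satisfies*

$$L_{\mathrm P}(F;[-1,1])=1,\qquad c_\mu(F;[-1,1])=\infty .$$

*Unless $\mu=\delta_0$, there is also $c>0$ such that, for all small $h$, the function $\langle a,F(\cdot)\rangle$ changes sign in $[-h,h]$ with probability at least $ch^{k/(k+1)}$.*

*Proof.* Every such curve has $\|G'(x)\|=1/(1+x^2)$. The case $\mu=\delta_0$ is immediate. Otherwise, differentiation of measures (Mattila, 1995, Theorem 2.12) gives

$$\liminf_{t\downarrow0}t^{-k}\,\mathbb P(\|Z-z_0\|\le t)>0$$

for almost every $z_0$ under the law of $Z$. Choose such a point with $\Phi(z_0)\ne0$.

There are $\binom{2k}k<N$ vectors $\partial^\alpha\Phi(z_0)$ with $|\alpha|\le k$. Let $u$ be a unit vector orthogonal to all of them, and let $v=\Phi(z_0)/\|\Phi(z_0)\|$. By Taylor's theorem, for $z$ near $z_0$ the function $x\mapsto\langle\Phi(z),u+xv\rangle$ changes sign at

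$$x=-\frac{\langle\Phi(z),u\rangle}{\langle\Phi(z),v\rangle}=O(\|z-z_0\|^{k+1}).$$

Taking $t$ to be a small multiple of $h^{1/(k+1)}$ proves the probability bound. Dividing it by $2h$ and letting $h\downarrow0$ gives $c_\mu=\infty$. ∎

## 3 Sublevel sets and gradient interpolation

From now on, unless stated otherwise, $k\ge k_0(N)+7$. Put

$$S=\{\alpha\in\mathbb Z_{\ge0}^{k-1}:|\alpha|\le k-3\},\qquad M=|S|=\binom{2k-4}{k-1}.$$

Since $M$ increases with $k$, Vandermonde's identity gives

$$M\ge\binom{10}{6}\binom{2k_0}{k_0}+\binom{10}{5}\binom{2k_0}{k_0+1}\ge336\binom{2k_0}{k_0}>240N.\tag{2}$$

Leading exponents of polynomials always refer to lexicographic order.

**Lemma 3.1 (Depth of the lattice centroid).** *If $S'\subseteq S$ omits fewer than $M/40$ points, then its convex hull contains $\frac{k-3}{k}(1,\dots,1)$.*

**Lemma 3.2 (Stable sublevel bound).** *Let $\mathcal V$ be a finite-dimensional space of real polynomials on $\mathbb R^n$. Suppose $H_0\in\mathcal V$ has leading exponent $(d,\dots,d)$ with $d\ge1$, and let $0<b<1/d$. There is $C$ such that*

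$$\operatorname{vol}\{y\in[-1,1]^n:|H(y)|\le t\}\le Ct^b$$

*for all $t>0$ and all $H$ in a neighborhood of $H_0$ in $\mathcal V$.*

Let $\Omega=[-1,1]^k$, let $\pi_i$ delete the $i$th coordinate, and fix a smooth function $w>0$ on $\Omega$. Let $\mathcal P$ be spanned by finitely many monomials, including all those of total degree at most $k-2$. Give $\mathcal P$ the Euclidean coefficient norm.

For $z\in\Omega$, write $J_zg=\nabla(wg)(z)$. For a subspace $W\subseteq\mathcal P$, define

$$\sigma(W,z)=\min_{\|\xi\|=1}\ \max_{g\in W,\ \|g\|\le1}\langle\xi,J_zg\rangle .$$

This measures how well members of $W$ can produce an arbitrary gradient at $z$.

**Proposition 3.3 (Gradient interpolation).** *For $0<\theta<k/(k-3)$ there is $C$ such that every subspace $W\subseteq\mathcal P$ of codimension less than $3N$ satisfies*

$$\operatorname{vol}_{k-1}\pi_i\{z\in\Omega:\sigma(W,z)\le s\}\le Cs^\theta\qquad(s>0,\ 1\le i\le k).$$

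**Proof sketch.** If $g$ and $z_jg$ both lie in $W$, the product rule recovers $g(z)$ from their directional derivatives. One deficient gradient direction therefore makes a whole subspace of codimension less than $6N$ small at $z$. Lemma 3.1 supplies a product of its members with balanced leading exponent, and Lemma 3.2 applies to that product. Appendix A proves all three statements.

**Theorem 3.4 (Near-critical mass).** *There are $\gamma>0$ and an integer $r\ge2$, depending only on $k$ and $N$, with the following property. Let $\Psi:\Omega\to\mathbb R^N$ satisfy $\|\Psi\|_{C^r}\le B$. Let $P\in\mathcal P^N$ have independent coefficients uniform on $[-1,1]$, and put $f_u=\langle\Psi+wP,u\rangle$. For every $\delta>0$ there is a random variable $R_\delta$ with $\mathbb ER_\delta\le C\delta^\gamma$ such that, almost surely,*

$$\operatorname{vol}\{z\in\Omega:f_u(z)\in I,\ \|\nabla f_u(z)\|\le\delta\}\le R_\delta|I|$$

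*for all unit vectors $u$ and all intervals $I$. The constant $C$ depends only on $k,N,\mathcal P,w,B$.*

**Proof sketch.** Suppose that, for some $u$, the set $\{\|\nabla f_u\|\le\delta\}$ has a large coordinate projection. By Proposition 3.3, about $3N/k$ points sampled from it impose about $3N$ quantitatively independent conditions on $P$. The choice of $u$ can absorb only $N-1$ of them, so this is unlikely. The area formula converts small projections into a density bound. Each sampled point contributes $k$ conditions, and this is what keeps the loss in latent dimension bounded. The full proof is in Appendix B.

**Corollary 3.5 (Generic universality).** *Let $\Psi:\mathbb R^k\to\mathbb R^N$ be smooth and let $Z$ be uniform on $\Omega$. For Lebesgue-almost every polynomial map $P$ of degree at most $k-2$, the law of $(\Psi+P)(Z)$ is universal, and its marginals in unit directions have uniformly bounded densities.*

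*Proof.* Cover the space of maps $P$ by countably many translates of the coefficient cube, absorbing each translation into $\Psi$. Apply Theorem 3.4 with $w=1$ and with $\delta$ larger than every possible gradient norm. This bounds the marginal densities. A root of (1) in an interval $I\ni x_0$ forces $|\langle a,G(x_0)\rangle|\le\|a\|L_{\mathrm P}|I|$. Since $a$ is bounded, universality follows. ∎

## 4 Recovery of the coefficient-body formula and the dispersion interface

The constant in Corollary 3.5 may depend on $N$. We now remove that dependence without adding latent variables.

Let $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$. For $\Phi:\mathbb T^k\to K$, let $C_{\Phi,A}(F;\Theta)$ be the supremum of $c_\mu(F;\Theta)$ over the laws $\mu$ of $\Phi(Z)$, where $Z$ has density at most $A$ relative to the uniform law. Put $\varphi_h(t)=h^{-1}(1-|t|/h)_+$ and

$$\lambda_\mu^h(u,v)=\int|\langle a,v\rangle|\,\varphi_h(\langle a,u\rangle)\,d\mu(a).$$

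**Lemma 4.1 (From thin slabs to roots).** *Let $0<\varepsilon<1$, let $\Phi:\mathbb T^k\to K$ be continuous, and let $\mu$ be the image of the uniform law. Suppose that $\mu(u^\perp)=0$ for every unit $u$, and that for some $h_0>0$,*

$$(1-\varepsilon)\lambda_K(u,v)\le\lambda^h_\mu(u,v)\le(1+\varepsilon)\lambda_K(u,v)\tag{3}$$

*for all $0<h\le h_0$ and all orthonormal $u,v$. Then every feature curve and every $A\ge1$ satisfy*

$$(1-\varepsilon)A\Lambda_K(F;\Theta)\le C_{\Phi,A}(F;\Theta)\le(1+\varepsilon)A\Lambda_K(F;\Theta).\tag{4}$$

**Theorem 4.2 (Latent coefficient-body formula).** *Let $K\subset\mathbb R^N$ be an origin-symmetric convex body, let $0<\varepsilon<1$, and let $k\ge k_0(N)+7$. There is a trigonometric polynomial map $\Phi:\mathbb T^k\to K$ for which (4) holds for every feature curve and every $A\ge1$.*

**Proof sketch.** Take $\Phi(z)=\Psi(z)+\tau X(jz)$, where $X$ is a random trigonometric polynomial and $j$ is large. The map $\Psi$ spreads mass almost uniformly through $K$, which gives (3) at one fixed scale $h_0$. Theorem 3.4 bounds the contribution of near-critical points at every scale, uniformly in $\Psi$. Elsewhere, integration by parts compares any smaller scale with $h_0$. Appendix C proves both statements.

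**Corollary 4.3 (Sharp latent dimension).** *The least $k$ for which $\mathbb R^N$ has a universal smooth $k$-latent law lies between $k_0(N)$ and $k_0(N)+7$. The same holds, for each $K$ and $\varepsilon$, for the least $k$ at which a smooth map can satisfy (4) for all feature curves.*

*Proof.* Combine Theorem 2.1 with Corollary 3.5 and Theorem 4.2. ∎

### 4.1 Dispersion interface

Let $D(T,h,\rho)$ count the utilities among $u_1,\dots,u_T$ that are not $L$-Lipschitz on $\Theta\cap[\rho-h,\rho+h]$. The sequence is *$\beta$-dispersed* if $\mathbb E\max_\rho D(T,h,\rho)=\widetilde O(Th)$ for all $h\ge T^{-\beta}$.

**Corollary 4.4 (Dispersion on either side of the threshold).**

*(a) Take $\Phi$ from Theorem 4.2 and independent latent variables $Z_t$ with density ratio at most $A$. Suppose $u_t$ is determined by $Z_t$ and is piecewise $L$-Lipschitz on a compact interval, with at most $Q\ge1$ discontinuities. Suppose these lie among the roots of $m$ equations (1), with $a=\Phi(Z_t)$ and deterministic curves satisfying $\Lambda_K\le\Lambda$. Then*

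$$\mathbb E\max_\rho D(T,h,\rho)\le2(1+\varepsilon)mA\Lambda Th+O\big(\sqrt{T\log(TQ)}\big).$$

*(b) Let $\mu\ne\delta_0$ be a smooth $k$-latent law with $k<k_0(N)$, and draw $a_t\sim\mu$ independently. For the curve in Theorem 2.1, the utilities $\mathbf 1\{\langle a_t,F(x)\rangle\ge0\}$ are not $\beta$-dispersed for any $\beta>0$.*

*Proof.* Under a root-hitting bound $C|I|$, Corollary 4.4 of Wang et al. (2026) gives the estimate $2mCTh+O(\sqrt{T\log(TQ)})$. Inserting (4) proves (a). In (b), $\mathbb ED(T,h,0)\ge cTh^{k/(k+1)}$. At $h=T^{-\beta}$, this exceeds $Th$ by the factor $cT^{\beta/(k+1)}$. ∎

Part (b) concerns dispersion only and does not assert a regret lower bound.

## 5 Conclusion

The coefficient-body formula survives, to any relative accuracy, when $N$ random coefficients are replaced by $k_0(N)+7$ latent variables. With fewer than $k_0(N)$, every smooth model has an infinite hitting constant on some degree-one curve. We do not determine the exact threshold within this window, and the construction gives no bound on the degree of the map in Theorem 4.2.

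## References

- A. Aizenbud and N. Avni. Representation growth and rational singularities of the moduli space of local systems. *Invent. Math.* 204, 2016.
- V. I. Arnold. Remarks on the stationary phase method and Coxeter numbers. *Russian Math. Surveys* 28, 1973.
- M.-F. Balcan, T. Dick, and E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. *FOCS*, 2018.
- M.-F. Balcan, T. Dick, and W. Pegden. Semi-bandit optimization in the dispersed setting. *UAI*, 2020.
- M.-F. Balcan, W. Pegden, and D. Sharma. Open problem on online optimization of piecewise-Lipschitz functions. *COLT*, 2026. Cited as described by Wang et al.
- B. Berger. The fourth moment method. *SIAM J. Comput.* 26, 1997.
- Z. Cao, J. Li, C. Miao, and Y. Pang. Weighted $L^2$ restriction and comparison of nondegeneracy conditions for quadratic manifolds of arbitrary codimensions. arXiv:2506.18657, 2025.
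- T. de Fernex, L. Ein, and M. Mustață. Multiplicities and log canonical threshold. *J. Algebraic Geom.* 13, 2004.
- J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Ann. Sci. École Norm. Sup.* 34, 2001.
- J. Denson. The maximum codimension of a Salem submanifold. arXiv:2606.25157, 2026.
- J. M. Fraser. Quantitative flatness and obstructions in Fourier analysis. arXiv:2606.13170, 2026.
- H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964.
- B. Hunt, T. Sauer, and J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.
- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.
- Y. Peres and M. Rams. Projections of the natural measure for percolation fractals. *Israel J. Math.* 214, 2016.
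- M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.
- M. Saito. On real log canonical thresholds. arXiv:0707.2308, 2007.
- P. Shmerkin and V. Suomala. Spatially independent martingales, intersections, and applications. *Mem. Amer. Math. Soc.* 251, 2018.
- Z. Wang, Y. Miao, Y. Hu, and H. Liu. Sharp root anti-concentration via projective incidence and ordered root laws. arXiv:2608.01670, 2026.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

# Appendix

## A Proofs of the sublevel and interpolation bounds

### A.1 Depth of the lattice centroid

*Proof of Lemma 3.1.* Draw $\alpha$ uniformly from $S$ and append the coordinate $\alpha_k=k-3-\sum_{i<k}\alpha_i$. The result is a uniform weak composition of $k-3$ into $k$ parts, so each coordinate has mean $(k-3)/k$.

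If this centroid lies outside the convex hull of $S'$, some affine function $Y$ vanishes at it and is positive on $S'$. After rescaling, $Y=\sum_{i=1}^ky_i\alpha_i$ with $\sum y_i=0$ and $\sum y_i^2=1$. It suffices to show that $\mathbb P(Y<0)\ge1/40$.

For nonnegative integers $n_i$ with sum $j\le k-3$, extracting the coefficient of $x^{k-3}$ in $x^j(1-x)^{-j-k}$ gives

$$\mathbb E\prod_i\binom{\alpha_i}{n_i}=q_j:=\prod_{l=0}^{j-1}\frac{k-3-l}{k+l}.$$

Hence $\mathbb Ee^{tY}=\sum_jq_jh_j(x)$, where $x_i=e^{ty_i}-1$ and $h_j$ is the complete homogeneous symmetric polynomial.

Write $p_j=\sum y_i^j$ and $s_j=\sum x_i^j$. Modulo $t^5$,

$$s_1=\tfrac{t^2}2+\tfrac{p_3t^3}6+\tfrac{p_4t^4}{24},\quad s_2=t^2+p_3t^3+\tfrac{7p_4t^4}{12},\quad s_3=p_3t^3+\tfrac{3p_4t^4}2,\quad s_4=p_4t^4,$$

and Newton's identities become

$$h_1=s_1,\quad h_2=\tfrac{s_1^2+s_2}2,\quad h_3=\tfrac{s_1s_2}2+\tfrac{s_3}3,\quad h_4=\tfrac{s_2^2}8+\tfrac{s_4}4 .$$

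Therefore $\mathbb EY^2=q_1+q_2$ and

$$\mathbb EY^4=q_1p_4+q_2(3+7p_4)+q_3(6+12p_4)+q_4(3+6p_4).$$

Put $b=q_2/q_1=(k-4)/(k+1)$. Since $p_4\le1$ and $q_j\le q_1b^{j-1}$,

$$\frac{\mathbb EY^4}{(\mathbb EY^2)^2}\le\frac{1+10b+18b^2+9b^3}{q_1(1+b)^2}=\frac1{q_1}\Big(\frac1{1+b}+9b\Big)\le\frac{k(10k-35)}{(k-3)(k+1)}\le10 .$$

Hölder's inequality now gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/10$. Since $\mathbb EY=0$, Cauchy–Schwarz gives $(\mathbb E|Y|)^2/4\le\mathbb EY^2\,\mathbb P(Y<0)$. Thus $\mathbb P(Y<0)\ge1/40$. ∎

### A.2 The stable sublevel bound

We use two known results.

**Complex stability** (Demailly and Kollár, 2001, Main Theorem 0.2). Let $H_0\not\equiv0$ be holomorphic on $\mathbb C^n$, with $|H_0|^{-2c'}$ locally integrable, and let $0<c<c'$. If holomorphic functions $H$ converge locally uniformly to $H_0$, then $|H|^{-2c}\to|H_0|^{-2c}$ in $L^1$ on every compact set.

**Real–complex comparison** (a standard consequence of Hironaka, 1964; see Saito, 2007). Let $\Pi$ be a nonzero real polynomial. If $|\Pi|^{-2c}$ is integrable on a complex neighborhood of a real point, then $|\Pi|^{-c}$ is integrable on a real neighborhood of that point.

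To see the comparison, take a log resolution over $\mathbb R$ on which $\Pi$ and the Jacobian vanish to orders $a_i$ and $b_i$ along the divisors. Complex integrability forces $ca_i<b_i+1$ for every divisor meeting the fiber over the point. These inequalities imply real integrability.

*Proof of Lemma 3.2.* Let $0<c<1/d$. On a fixed complex disc, Hölder's inequality and $2cd<2$ give

$$\int\Big|a\prod_{j=1}^d(y-\zeta_j)\Big|^{-2c}dy\le C|a|^{-2c},$$

with $C$ independent of the roots $\zeta_j$. As a polynomial in $y_1$, $H_0$ has degree $d$, and its leading coefficient has leading exponent $(d,\dots,d)$ in the remaining variables. Integrating one variable at a time shows that $|H_0|^{-2c}$ is integrable on every polydisc.

Now fix $c\in(b,1/d)$, and let $\Delta$ be the closed polydisc of radius $2$. By complex stability, $\int_\Delta|H|^{-2c}$ is bounded for $H$ in a ball $\mathcal U$ about $H_0$ in $\mathcal V\otimes\mathbb C$.

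For an integer $p\ge1$, consider the real polynomial

$$\Pi(H,y^1,\dots,y^p)=\prod_{j=1}^pH(y^j)$$

on $\mathcal V\times\mathbb R^{np}$. By Fubini, $|\Pi|^{-2c}$ is integrable on $\mathcal U\times\Delta^p$. The real–complex comparison and compactness give

$$\int_{\mathcal U'}\Big(\int_{[-1,1]^n}|H'(y)|^{-c}\,dy\Big)^pdH'<\infty\tag{5}$$

for a smaller real ball $\mathcal U'$ about $H_0$.

Let $H$ lie in the concentric ball of half the radius, and let $v$ be the volume of $\{|H|\le t\}$ in the cube. For $t$ below a fixed constant, the polynomials $H'\in\mathcal V$ with $\sup_{[-1,1]^n}|H'-H|\le t$ lie in $\mathcal U'$. They form a set of measure proportional to $t^{\dim\mathcal V}$. For each of them, the inner integral in (5) is at least $(2t)^{-c}v$. Hence

$$v\le C_p\,t^{c-(\dim\mathcal V)/p}.$$

Choose $p$ so that the exponent is at least $b$. Larger values of $t$ are covered by increasing the constant. ∎

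### A.3 Gradient interpolation

*Proof of Proposition 3.3.* Let $\mathcal Q\subseteq\mathcal P$ consist of the polynomials of degree at most $k-3$ in the variables $y=\pi_i(z)$. Its monomials are indexed by $S$. We first show that

$$\operatorname{vol}\{y\in[-1,1]^{k-1}:|g(y)|\le s\|g\|\ \text{for all }g\in U\}\le Cs^\theta\tag{6}$$

uniformly over subspaces $U\subseteq\mathcal Q$ of codimension less than $M/40$.

Grassmannians are compact, so it suffices to prove (6) for $U$ near a fixed $U_0$. By Gaussian elimination, the nonzero members of $U_0$ have exactly $\dim U_0$ distinct leading exponents. Lemma 3.1 writes $\frac{k-3}k(1,\dots,1)$ as a convex combination of these exponents. The weights can be taken rational, because all the points involved are rational.

Clearing denominators gives unit vectors $g_1,\dots,g_m\in U_0$, with repetitions allowed, whose product $H_0$ has leading exponent $(d,\dots,d)$ with $d=m(k-3)/k$. Let $H_U$ be the product of the orthogonal projections of the $g_j$ onto $U$. It has bounded degree, and it tends to $H_0$ as $U\to U_0$. On the set in (6), $|H_U|\le s^m$. Lemma 3.2 with $b=\theta/m<1/d$ proves (6).

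Given $W$, put

$$U_j=\{g\in\mathcal Q:g\in W,\ z_jg\in W\},\qquad1\le j\le k.$$

By (2), each $U_j$ has codimension less than $6N<M/40$ in $\mathcal Q$.

Suppose $\sigma(W,z)\le s$, with minimizing direction $\xi$, and choose $j$ with $|\xi_j|\ge k^{-1/2}$. For $g\in U_j$, the product rule gives

$$\xi_jw(z)g(z)=\langle\xi,J_z(z_jg)\rangle-z_j\langle\xi,J_zg\rangle .$$

Since $\|z_jg\|=\|g\|$, it follows that $|g(z)|\le2\sqrt k\,s\|g\|/\min_\Omega w$. Thus $\pi_i(z)$ lies in one of $k$ sets of the form (6), with $s$ multiplied by a constant. ∎

## B Proof of the near-critical mass bound

In this appendix, constants depend only on $k,N,\mathcal P,w,B$.

### B.1 Projections of near-critical sets

Put $n=\lceil3N/k\rceil$ and $q=nk-N+1$. Then $(n-1)k<3N$ and $q/n>2k/3$. We can therefore choose $0<\eta<3/k$ with $\eta q/n>2$, and then $\theta<k/(k-3)$ with $\theta(1-\eta)>1$. Define $\gamma>0$ and $r$ by

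$$1+2\gamma=\min\{\theta(1-\eta),\ \eta q/n-1\},\qquad r=1+\lceil1/\gamma\rceil .$$

The coefficients of $P$ are bounded, so $\|f_u\|_{C^r}\le C$ for every realization and every unit $u$. Let

$$V(\delta)=\sup_{\|u\|=1}\max_i\ \operatorname{vol}_{k-1}\pi_i\{z\in\Omega:\|\nabla f_u(z)\|\le\delta\}.$$

This is upper semicontinuous in $P$, hence measurable.

**Lemma B.1.** *For all $\delta>0$, $\mathbb EV(\delta)\le C\delta^{1+2\gamma}$.*

*Proof.* Since $V\le2^{k-1}$, we may assume $\delta\le1$. Put $s=\delta^{1-\eta}$. Fix $C_0$ so that a gradient of norm at most $\delta$ stays below $C_0\delta$ within distance $\delta$.

For $\mathbf z=(z^1,\dots,z^n)\in\Omega^n$, let $J_{\mathbf z}:\mathcal P\to\mathbb R^{nk}$ stack the maps $J_{z^j}$. Call $\mathbf z$ *admissible* if

$$\|J_{\mathbf z}^\top\xi\|\ge s\|\xi\|/\sqrt n\qquad\text{for all }\xi\in\mathbb R^{nk}.$$

This property does not depend on $P$. Let $Y$ be the volume of the set of admissible tuples for which some unit $u$ satisfies

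$$\|\nabla f_u(z^j)\|\le C_0\delta\qquad(1\le j\le n).\tag{7}$$

*Step 1: $Y$ has small expectation.* Fix an admissible tuple and write $J_{\mathbf z}=\Sigma O$, where $\Sigma=(J_{\mathbf z}J_{\mathbf z}^\top)^{1/2}$ and $O$ has orthonormal rows. The stacked gradients of $f_u$ equal $\Sigma\sum_{l=1}^Nu_lX_l$, where $X_l=b_l+OP_l$ and the vectors $b_l$ are deterministic. The $X_l$ are independent.

If (7) holds, then $\|\sum_lu_lX_l\|\le C\delta/s=C\delta^\eta$. Some $|u_l|$ is at least $N^{-1/2}$, so some $X_l$ lies within $C\delta^\eta$ of the span of the other $N-1$ vectors.

Condition on those other vectors, and project $X_l$ onto a $q$-dimensional subspace orthogonal to them. Up to an isometry, the result is a translate of an orthogonal projection of the uniform law on the coefficient cube. Its density is bounded by a constant depending only on $\dim\mathcal P$. A union bound over $l$ shows that (7) holds for some $u$ with probability at most $C\delta^{\eta q}$. By Fubini,

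$$\mathbb EY\le C\delta^{\eta q}.\tag{8}$$

*Step 2: a large projection makes $Y$ large.* Fix $P$, $u$, and $i$. Let $E'=\pi_i\{\|\nabla f_u\|\le\delta\}$ have volume $v>0$. Above each point of $E'$, take the point of $\{\|\nabla f_u\|\le\delta\}$ with least $i$th coordinate. Extend it to a segment of length $\delta$ parallel to the $i$th axis, going upward if that coordinate is negative and downward otherwise.

The union $E\subseteq\Omega$ of these segments is Borel and has volume $v\delta$. On it, $\|\nabla f_u\|\le C_0\delta$. The uniform law on $E$ projects to the uniform law on $E'$.

Draw $z^1,\dots,z^n$ independently and uniformly from $E$, and put

$$W_j=\bigcap_{l\ne j}\ker J_{z^l}\subseteq\mathcal P .$$

This subspace is independent of $z^j$ and has codimension at most $(n-1)k<3N$. By Proposition 3.3, the event $\sigma(W_j,z^j)\le s$ has probability at most $Cs^\theta/v$. If $v\ge2nCs^\theta$, then with probability at least $1/2$ none of these $n$ events occurs.

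In that case the tuple is admissible. Indeed, given $\xi=(\xi^1,\dots,\xi^n)$, choose $j$ with $\|\xi^j\|\ge\|\xi\|/\sqrt n$. Some unit $g\in W_j$ then satisfies

$$\langle\xi,J_{\mathbf z}g\rangle=\langle\xi^j,J_{z^j}g\rangle\ge s\|\xi^j\|.$$

Thus either $v<2nCs^\theta$ or $Y\ge(v\delta)^n/2$. Since $Y$ does not depend on $u$ or $i$,

$$V(\delta)\le C\delta^{\theta(1-\eta)}+\delta^{-1}(2Y)^{1/n}.$$

Take expectations, and use Jensen's inequality and (8). ∎

### B.2 From projections to densities

*Proof of Theorem 3.4.* Fix $u$ and consider a shell $\{t/2<\|\nabla f_u\|\le t\}$. It is empty unless $t\le C$. It is covered by its $k$ subsets $E_i$ on which $|\partial_if_u|\ge t/(2\sqrt k)$.

Fix a line parallel to the $i$th axis and a value $y$. Suppose $r$ solutions of $f_u=y$ in $E_i$ lie on a segment of this line of length $\ell$. By Rolle's theorem, each of $\partial_if_u,\dots,\partial_i^{r-1}f_u$ vanishes somewhere on the segment. Therefore $|\partial_if_u|\le C\ell^{r-1}$ there, which forces $\ell\ge ct^{1/(r-1)}\ge c't^\gamma$. The line consequently contains at most $Ct^{-\gamma}$ solutions in $E_i$.

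By the one-dimensional area formula, the line meets $E_i\cap\{f_u\in I\}$ in a set of length at most $Ct^{-1-\gamma}|I|$. The lines meeting $E_i$ form a set of measure at most $V(t)$. Summing over $i$ and over $t=2^{-j}\delta$ proves the required inequality away from the critical set, with

$$R_\delta=C\sum_{j\ge0}(2^{-j}\delta)^{-1-\gamma}\,V(2^{-j}\delta).$$

Lemma B.1 gives $\mathbb ER_\delta\le C\delta^\gamma$. Whenever $R_\delta<\infty$, we have $V(2^{-j}\delta)\to0$. The critical set of every $f_u$ then has a null projection, so it is itself null. ∎

## C Proof of the latent coefficient-body formula

### C.1 From thin slabs to roots

*Proof of Lemma 4.1.* By homogeneity, (3) holds for all $v\perp u$. For a $C^1$ curve $\Gamma$ on the unit sphere, Tonelli's theorem gives

$$\mathbb E_{a\sim\mu}\int_I|\langle a,\Gamma'\rangle|\,\varphi_h(\langle a,\Gamma\rangle)\,dx=\int_I\lambda_\mu^h(\Gamma,\Gamma')\,dx.\tag{9}$$

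For the upper bound, take $\Gamma=G$. Almost surely, $\langle a,G\rangle$ is nonzero at both endpoints of $I$. Suppose it has a zero in $I$, and let $h$ be smaller than both endpoint magnitudes. Each side of that zero then contributes at least $1/2$ to the inner integral in (9). By Fatou's lemma and (3), the hitting probability is at most $(1+\varepsilon)\Lambda_K|I|$. A latent density bounded by $A$ multiplies this bound by at most $A$.

For the lower bound, fix an interior $x$ with $G'(x)\ne0$. For small $t>0$, let $\Gamma$ be the unit-speed great-circle arc from $G(x)$ to $G(x+t)$. Its length is $\omega=t\|G'(x)\|+o(t)<\pi$.

Along this arc, $\langle a,\Gamma\rangle$ is a sinusoid with at most two monotone pieces. The inner integral in (9) is therefore at most $2$. As $h\downarrow0$, it converges almost surely to the indicator that the endpoint signs differ. By dominated convergence, the probability $p_t$ of that event lies within a factor $1\pm\varepsilon$ of

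$$\int_0^\omega\lambda_K(\Gamma,\Gamma')=t\,\lambda_K(G(x),G'(x))+o(t).$$

For small $t$, we have $Ap_t<1$. Give the latent variable density $A$ on this event and density $(1-Ap_t)/(1-p_t)$ elsewhere. Differing signs force a root in $[x,x+t]$, so $C_{\Phi,A}\ge Ap_t/t$. Let $t\downarrow0$ and take the supremum over $x$. ∎

### C.2 Construction of the map

*Proof of Theorem 4.2.* Let $\rho=\max_{a\in K}\|a\|$, and let $\lambda_{\min}>0$ be the minimum of $\lambda_K$ over orthonormal pairs. Choose $0<\zeta<1/2$ so that

$$c_-=\Big(\frac{1-2\zeta}{1-\zeta}\Big)^N\ge1-\frac\varepsilon4,\qquad c_+=(1-\zeta)^{-N}\le1+\frac\varepsilon4 .$$

*Step 1: the fast component.* Define the trigonometric polynomial

$$X(\vartheta)=\sum_{\alpha\in\{0,\dots,2k\}^k}p_\alpha\prod_{i=1}^k\sin^{\alpha_i}(\vartheta_i/2)\cos^{2k-\alpha_i}(\vartheta_i/2),$$

where the $p_\alpha$ are independent and uniform on $[-1,1]^N$.

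On the cell $[-\pi/2,\pi/2]^k$, the substitution $z_i=\tan(\vartheta_i/2)$ turns $X$ into $wP$ as in Theorem 3.4. Here $w=\prod_i(1+z_i^2)^{-k}$, and $\mathcal P$ consists of the polynomials of degree at most $2k$ in each variable. Shifting a coordinate by $\pi$ permutes the basis functions up to sign. The same description therefore holds on every translate of the cell by $\pi\mathbb Z^k$.

Fix $\tau>0$ so that $\tau X$ takes values in $\zeta K$ for every realization.

*Step 2: the slow component.* Let $Z$ be uniform on $\mathbb T^k$. Take a Borel map sending $Z$ to the uniform law on $(1-\zeta)K$, and let $\Psi_\nu$ be its Fejér means. These are trigonometric polynomial maps into $(1-\zeta)K$, and they converge to the Borel map in $L^1$.

As $j\to\infty$, the pair $(Z,jZ)$ converges in law to two independent uniform points, as its Fourier coefficients show. We can thus choose integers $j_\nu$ so large that:

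- $(\Psi_\nu(Z),j_\nu Z)$ converges in law to an independent pair $(U,Z')$, uniform on $(1-\zeta)K$ and $\mathbb T^k$ respectively;
- all derivatives of $\Psi_\nu(\cdot/j_\nu)$ of orders $1,\dots,r$ have norm at most $1$.

Set $\Phi_\nu(z)=\Psi_\nu(z)+\tau X(j_\nu z)$. This is a trigonometric polynomial map into $K$. Let $\mu_\nu$ be the law of $\Phi_\nu(Z)$ for a given realization of $X$.

We work on the dilated torus $(\mathbb R/2\pi j_\nu\mathbb Z)^k$, with uniform probability measure $m_\nu$, and put

$$f_u(\vartheta)=\langle\Psi_\nu(\vartheta/j_\nu)+\tau X(\vartheta),u\rangle .$$

The $C^r$ norm of $f_u$ is bounded independently of $\nu$, the unit vector $u$, and the realization of $X$.

*Step 3: near-critical points.* Apply Theorem 3.4 to $f_u/\tau$ on each of the $(2j_\nu)^k$ cells, and average the resulting random variables. The chart changes volumes and gradients by bounded factors. We obtain $R_{\nu,\delta}$ such that

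$$m_\nu\{f_u\in I,\ \|\nabla f_u\|\le\delta\}\le R_{\nu,\delta}|I|\quad\text{for all }u,I,\qquad\mathbb ER_{\nu,\delta}\le C\delta^\gamma,\tag{10}$$

with $C$ independent of $\nu$. No independence between cells is needed.

Fix $\delta$ with $\rho C\delta^\gamma\le\varepsilon\lambda_{\min}/4$. For each $\nu$, fix a realization $X_\nu$ for which (10) holds with $\rho R_{\nu,\delta}\le\varepsilon\lambda_{\min}/4$. By (10), the critical part of $\{f_u=0\}$ is null. The remaining part is a smooth hypersurface. Hence $\mu_\nu(u^\perp)=0$ for all unit $u$.

Pass to a subsequence along which $X_\nu\to X_\infty$ uniformly. Then $\mu_\nu$ converges weakly to the law $\mu_\infty$ of $U+\tau X_\infty(Z')$. The density of $\mu_\infty$ vanishes outside $K$, is at most $1/\operatorname{vol}((1-\zeta)K)$, and equals this value on $(1-2\zeta)K$. Thus

$$c_-\operatorname{Unif}((1-2\zeta)K)\le\mu_\infty\le c_+\operatorname{Unif}(K).\tag{11}$$

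*Step 4: comparison of scales.* Let $\chi:\mathbb R^k\to[0,1]$ be smooth, equal to zero on the ball of radius $\delta/2$ and to one outside the ball of radius $\delta$. For orthonormal $u,v$, split

$$\lambda^h_{\mu_\nu}(u,v)=\int|f_v|\,\varphi_h(f_u)\,dm_\nu$$

using the weights $1-\chi(\nabla f_u)$ and $\chi(\nabla f_u)$. By (10), the first part lies in $[0,\varepsilon\lambda_{\min}/4]$ for every $h$.

For the second part, consider the vector field

$$\mathbf b=|f_v|\,\chi(\nabla f_u)\,\frac{\nabla f_u}{\|\nabla f_u\|^2}.$$

It is Lipschitz, and $|\operatorname{div}\mathbf b|\le C_\delta$ almost everywhere, independently of $\nu,u,v$. For $0<h\le h_0$, the function $\Xi(t)=\int_{-\infty}^t(\varphi_h-\varphi_{h_0})$ satisfies $|\Xi|\le\mathbf 1_{[-h_0,h_0]}\le4h_0\varphi_{2h_0}$. Integration by parts on the torus gives

$$\int|f_v|\,\chi(\nabla f_u)\,\Xi'(f_u)\,dm_\nu=-\int\Xi(f_u)\operatorname{div}\mathbf b\,dm_\nu .$$

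Consequently, for all $0<h\le h_0$,

$$|\lambda^h_{\mu_\nu}(u,v)-\lambda^{h_0}_{\mu_\nu}(u,v)|\le\frac{\varepsilon\lambda_{\min}}4+4C_\delta h_0\int\varphi_{2h_0}(\langle a,u\rangle)\,d\mu_\nu(a).\tag{12}$$

*Step 5: choice of $h_0$ and $\nu$.* The integral of $|\langle a,v\rangle|$ over $K\cap\{\langle a,u\rangle=t\}$ is jointly continuous in $(u,v,t)$ when $|t|$ is less than the inradius of $K$. Hence $\lambda^{h_0}_{\operatorname{Unif}(K)}\to\lambda_K$ uniformly over orthonormal pairs as $h_0\downarrow0$. The same limit holds for any dilate of $K$.

By (11), all sufficiently small $h_0$ therefore satisfy

$$|\lambda^{h_0}_{\mu_\infty}-\lambda_K|\le\frac\varepsilon3\lambda_K .$$

The marginals of $\mu_\infty$ have uniformly bounded densities, again by (11). We may thus fix $h_0$ so that, in addition, the last term of (12) is at most $\varepsilon\lambda_{\min}/8$ when $\mu_\nu$ is replaced by $\mu_\infty$.

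With $h_0$ fixed, the test functions $|\langle a,v\rangle|\varphi_{h_0}(\langle a,u\rangle)$ and $\varphi_{2h_0}(\langle a,u\rangle)$ are uniformly bounded and uniformly Lipschitz on $K$. Their integrals against $\mu_\nu$ converge uniformly in $u,v$. For large $\nu$, the last term of (12) is then at most $\varepsilon\lambda_{\min}/4$, and $|\lambda^{h_0}_{\mu_\nu}-\lambda_K|\le\varepsilon\lambda_K/2$.

Together with (12), these bounds prove (3) for $\mu_\nu$ and all $0<h\le h_0$. Lemma 4.1 now gives (4) for $\Phi=\Phi_\nu$. ∎
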